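# Barren plateaus around independently perturbed initial guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common response to barren plateaus is to draw the angles of a quantum circuit from a narrow distribution around a well-chosen guess. We bound what this can achieve when the angles are perturbed independently, with width $\sigma$. We consider polynomial-size circuits on $n$ qubits, made of arbitrary fixed gates and of rotations whose generators have polynomially bounded integer spectra. Suppose that a block of the circuit has an exponential plateau at uniformly random angles, for all inputs and all observables in an invariant space. Then $O(\sigma^{-2}\log n)$ such blocks have a plateau with almost the same exponent around *every* guess, and this number of blocks is optimal. A second theorem needs the plateau for only one observable and repeats nothing, but requires $O(\sigma^{-2}\log^3 n)$ preceding layers of perturbed single-qubit gates. For constant $\sigma$ it turns a mean square of $2^{-\Omega(n)}$ into $\exp[-\Omega(n/(\log n\log\log n))]$, which is optimal up to the factor $\log\log n$. These are corrected forms of a conjecture of Mhiri et al., whose literal form we disprove. For the one-dimensional controlled-$Z$ ansatz with $L$ layers, the largest width at which any guess avoids superpolynomially small gradients is $L^{-1/2}$, up to powers of $\log n$.

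---

Variational quantum algorithms tune a parameterized circuit using measured values of an objective function. McClean, Boixo, Smelyanskiy, Babbush and Neven showed that the gradient is exponentially small in the number of qubits when the randomly initialized circuit forms a 2-design [1]. Such barren plateaus are now well understood for angles drawn from their whole range [2,3].

The first remedy suggested in Ref. [1] was a structured initial guess, and many have since been proposed. One can initialize blocks to the identity [4], or draw the angles of an $L$-layer circuit with width of order $L^{-1/2}$ around zero [5,6]. Exponentially many other centers also work [7], and any point of substantial curvature has a polynomially narrow neighborhood with usable gradients [8]. In these guarantees the permitted width shrinks as the circuit grows.

Could a better guess tolerate a constant width? A guess may encode an arbitrary quantum computation, including error correction against the perturbations themselves, so this is a question about all circuits at once. Mhiri et al. conjectured that a landscape with a barren plateau has exponentially small gradients on every patch of constant radius [8]. They proved this for sufficiently wide patches of circuits with $\Theta(n)$ parameters. With many more parameters, a patch occupies far less than a $2^{-n}$ fraction of the landscape, and comparing volumes gives no information.

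The closest other results concern random circuits of local gates. Yada et al. compare the spectral gaps of non-Haar and Haar circuits [9]. Converting a gap into a bound on observables costs a factor of order $n$ in depth. LaRacuente proves entropy contraction at a size-independent rate for connected architectures of local random gates, and allows arbitrary unitaries between periods [10]. That proof glues together twirls on overlapping regions, a structure that a general ansatz lacks. Plateaus at all parameter values are also known when the hardware is noisy [11] or the target is random [12].

Here the circuit is noiseless, and the target and guess are arbitrary. We prove an inequality that compares independent perturbations with uniformly random angles. It assumes no locality and loses only a logarithm of the circuit size. We use it to transfer plateaus to the neighborhood of every guess, and we show by example that the logarithm is necessary. Proofs are in the appendices.

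### Gradient concentration around an arbitrary guess

As in Ref. [1], we study circuits and objectives

$$
U(\vec\theta)=\prod_l e^{-i\theta_lV_l}W_l,\qquad E(\vec\theta)=\mathrm{Tr}\big[H\,U(\vec\theta)\rho\,U(\vec\theta)^\dagger\big]. \tag{1}
$$

The $W_l$ are arbitrary fixed unitaries, and each Hermitian generator $V_l$ has integer eigenvalues. This includes Pauli rotations, and also commuting Pauli rotations that share an angle. The *size* of the circuit is $M=\sum_l(4\|V_l\|+2)$.

We take $\|H\|\le1$, with $H$ shifted so that the plateau lies at $E=0$. We write $N=2^n$ and $|O|^2=\mathrm{Tr}(O^\dagger O)/N$. Throughout, $n\ge2$, logarithms are natural, and $c,C$ are positive absolute constants.

An initialization has *spread* $\gamma\in(0,1]$ if its angles are independent and

$$
|\langle e^{ik\theta_l}\rangle|\le e^{-\gamma}\quad\text{for all } l \text{ and all integers } k\ne0 .
$$

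Gaussians of width $\sigma\le1$ have spread $\sigma^2/2$. A uniform box of half-width $r\le1$ has spread $r^2/6$. The centers are unrestricted, and may be chosen with full knowledge of $H$, $\rho$ and the circuit. We write $\langle\cdot\rangle$ for the average over the initialization, and $\langle\cdot\rangle_{\rm u}$ for the average over uniform angles in $[0,2\pi)$.

It suffices to bound $\langle E^2\rangle$. As a function of $\theta_k$, the objective is a trigonometric polynomial of degree at most $2\|V_k\|$. By the Riesz interpolation formula [13], $\partial_kE$ is a linear combination of translates of $E$, with coefficients of total absolute value $2\|V_k\|$. Translation preserves spread. Hence a bound $\langle E^2\rangle\le b$ for all initializations of spread $\gamma$ gives

$$
\mathrm{Var}[\partial_kE]\le\langle(\partial_kE)^2\rangle\le4\|V_k\|^2\,b . \tag{2}
$$

**Theorem 1.** *Let $\mathfrak m$ be a linear space of operators that contains $H$ and is invariant under conjugation by every gate. Let $U$ be a product of $B$ blocks $U_b$ of the form (1), each of size at most $M$. Suppose that, for some $0<\beta\le1$, every block satisfies*

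$$
\big\langle|\mathrm{Tr}[O\,U_b\rho' U_b^\dagger]|^2\big\rangle_{\rm u}\le2^{-\beta n}|O|^2\quad\text{for all }O\in\mathfrak m\text{ and all states }\rho'. \tag{3}
$$

*Let $0<\epsilon\le1$ and $B\ge\frac4\epsilon\log\frac4\epsilon\cdot\frac{\log(eM)}\gamma$. Then every input and every initialization of spread $\gamma$ satisfy*

$$
\langle E^2\rangle\le e^2\,2^{-(\beta-\epsilon)n}.
$$

A block that forms a 2-design satisfies (3) with $\beta=1$, taking $\mathfrak m$ to be the traceless operators. In the setting of Ref. [1], the best possible guess therefore postpones the plateau by at most a factor $O(\sigma^{-2}\log M)$ in depth.

Some plateaus are caused by the particular observable [2], and then (3) may fail. To treat them, define a *layer* to consist of one independent gate on each qubit, of either of two kinds:

- a two-axis gate $e^{-i\theta X}e^{-i\theta'Y}$;
- a random-axis gate $e^{-i\theta P}$ with $P$ uniform in $\{X,Y,Z\}$, as in Ref. [1]. Averages then include $P$, and the spread condition applies to $\theta$ given $P$.

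**Theorem 2.** *Let $U$ consist of $\tau\ge C\gamma^{-1}\log^3n$ layers, each followed by an arbitrary unitary, and then a circuit $U_+$ of the form (1) and size $M$. Suppose that*

$$
\big\langle\mathrm{Tr}[H\,U_+\rho' U_+^\dagger]^2\big\rangle_{\rm u}\le v\le1\quad\text{for all states }\rho' . \tag{4}
$$

*Then every input and every initialization of spread $\gamma$ satisfy*

$$
\langle E^2\rangle\le e^4\,v^{\,c\gamma/(\log n\,\log M)} .
$$

*If $\gamma$ is constant, $M=\mathrm{poly}(n)$ and $v=2^{-\Omega(n)}$, then*

$$
\langle E^2\rangle\le\exp\!\Big[-\Omega\Big(\frac{n}{\log n\,\log\log n}\Big)\Big].
$$

*If $U_+$ begins with a layer of two-axis gates, it suffices to assume (4) for $\rho'=|0\rangle\langle0|^{\otimes n}$.*

For an ansatz built from two-axis layers, the hypothesis is simply that it has an ordinary barren plateau once its first $\tau$ layers are deleted. The entangling gates and the cause of the plateau play no role.

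The following examples show that the losses in both theorems are real.

**Proposition 3.** *Let $0<\sigma\le1$ and let $n$ be large.*

*(a) There are a block of size $\mathrm{poly}(n)$, an invariant space $\mathfrak m$ and an observable $H\in\mathfrak m$ such that (3) holds with right side $5\cdot2^{-n}|O|^2$. Nevertheless, for every $B$ there is an input for which $B$ copies of the block, with Gaussian angles of width $\sigma$ around zero, give*

$$
|\langle E\rangle|\ge\exp(-C\sigma^2Bn/\log n).
$$

*(b) With this block as $U_+$, preceded by any number $\tau\ge1$ of two-axis layers, some input and some initialization of spread $\sigma^2/2$ give $\langle E^2\rangle\ge n^{-C}\exp(-C\sigma^2n/\log n)$.*

*(c) If $\tau+1\le(\log n)/(20\sigma^2)$, there is a circuit with the structure in Theorem 2 and $v\le e^{-\sqrt n/2}$ for which some input and some initialization of spread $\sigma^2/2$ give $\langle E\rangle\ge1/2$.*

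By (a), exponential concentration can require $\Omega(\gamma^{-1}\log M)$ blocks, which matches Theorem 1. By (b), the exponent in the second bound of Theorem 2 is optimal up to $\log\log n$. By (c), the preceding layers cannot be omitted.

Appendix IV also extends (a) to gradients and to boxes of constant radius. The conjecture of Ref. [8] is therefore false if it is read as exponential decay at unchanged depth.

### The critical width for hardware-efficient circuits

We next consider the circuit simulated in Ref. [1], and its analogues on other graphs. Here no plateau needs to be assumed.

**Theorem 4.** *Let the qubits be the vertices of a connected graph of diameter $\Delta$. Let $U$ consist of $L$ layers, each followed by controlled-$Z$ gates on all edges. For every input, every traceless $H$ with $\|H\|\le1$ and every initialization of spread $\gamma$,*

$$
\langle E^2\rangle\le C\exp\Big(-c\,\min\big\{\gamma L/\log^3n,\ \Delta\big\}^{1/2}\Big).
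$$

*Conversely, for $H=Z_1$ and the all-zero input, some Gaussian initialization of width $\sigma$ has $|\langle\partial_kE\rangle|\ge e^{-4\sigma^2L}$ for some $k$.*

Consider a chain, or a grid of fixed dimension. If $\sigma^2L=O(\log n)$, some guess has an inverse-polynomial gradient. If $\sigma^2L=\omega(\log^5n)$, then (2) shows that no guess does, for any input or bounded observable. The scaling $\sigma\sim L^{-1/2}$ of Refs. [5–7] is thus optimal over all centers, up to powers of $\log n$.

### Contrast with noise and with classical deep networks

Averaging over the perturbations produces a noise channel, but this observation controls only $\langle E\rangle$. Each sampled circuit is unitary, and its angles are known to the optimizer. A deep circuit of single-qubit gates shows the difference. For $H=Z_1$ and a pure product input, $\langle E\rangle$ tends to zero while $\langle E^2\rangle$ tends to $1/3$.

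In classical deep networks, independent random weights of a suitable variance are a standard defense against vanishing gradients [14]. That variance is set by the widths of the layers. For the circuits of Theorem 4 it must instead fall almost inversely with depth, whatever the mean.

Our bounds are uniform in the center, so they also apply after training has begun, and around a global minimum. Suppose that $\langle E^2\rangle\le b$ for every initialization of spread $\sigma^2/2$. Let an optimizer choose $T$ points adaptively, and let each receive a fresh Gaussian perturbation of width $\sigma$. By Markov's inequality, applied conditionally on the past, the probability that any perturbed point has $|E|\ge\eta$ is at most $Tb/\eta^2$.

### Conclusions

Under the hypotheses of Theorem 1 or Theorem 2, a plateau established for uniform angles extends to independent perturbations around every guess. Proofs of barren plateaus that meet these hypotheses therefore also constrain warm starts. To avoid the plateau in such circuits, an initialization must become more precise as the circuit grows, or must correlate its angles as in Ref. [4].

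Three quantitative gaps remain. These are the factor $\log\log n$ in Theorem 2, the number of preceding layers it needs (between $\gamma^{-1}\log n$ and $\gamma^{-1}\log^3n$), and the power of $\log n$ in the threshold of Theorem 4.

### Appendix I

This appendix proves the comparison inequality. Its ingredients are Hadamard's three-circle theorem and a passage between $L^2$ and $L^p$ in the spirit of the Stroock–Varopoulos inequality.

Let $\mathcal O$ be the space of $n$-qubit operators, with inner product $(O,O')=\mathrm{Tr}(O^\dagger O')/N$. A unitary $U$ acts on $\mathcal O$ by the unitary map $R_U:O\mapsto UOU^\dagger$. To a random state $\rho$ we associate its *moment matrix* $A=N^2\langle\,|\rho)(\rho|\,\rangle$, a positive operator on $\mathcal O$. It satisfies

$$
(O,AO)=\langle|\mathrm{Tr}\,O\rho|^2\rangle,\qquad\mathrm{Tr}A=N\langle\mathrm{Tr}\rho^2\rangle\le N .
$$

An independent random circuit sends $A$ to $\langle R_UAR_U^\dagger\rangle$. We write $\|\cdot\|_p$ for the Schatten norms of operators on $\mathcal O$. Such an average does not increase them.

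Consider a product of fixed unitaries and independent random gates $g_j$. Let $g_j$ have law $\nu_j$ on a compact group $G_j$ of unitaries, with Haar measure $\mu_j$. Put

$$
\mathcal N_j(A)=\int R_gAR_g^\dagger\,d\nu_j(g),\qquad\mathcal T_j(A)=\int R_gAR_g^\dagger\,d\mu_j(g),
$$

and let $q_j=\dim\mathrm{span}\{R_g:g\in G_j\}$. Let $\mathcal N$ and $\mathcal T$ be the corresponding maps for the whole circuit.

**Lemma 5.** *Suppose that $\sum_j(1+q_j)\le M$, and that each $\mathcal N_j-\mathcal T_j$ has norm at most $e^{-\gamma}$ with respect to $\|\cdot\|_2$, where $0<\gamma\le1$. Let $2\le p<\infty$, $1/p+1/p'=1$ and $\delta=\gamma/(p\log(eM))$. Then for all $A,Q\ge0$,*

$$
\mathrm{Tr}[Q\,\mathcal N(A)]\le\big(\|Q\|_{p'}\|A\|_p\big)^{1-\delta}\big(e^2\,\mathrm{Tr}[Q\,\mathcal T(A)]\big)^{\delta}. \tag{5}
$$

*Proof.* First take $A,Q\ge0$ with $\|A\|_2=\|Q\|_2=1$. Replace each $\nu_j$ by the complex measure $(1-z)\mu_j+z\nu_j$, and let $F(z)$ be the resulting value of $\mathrm{Tr}[Q\mathcal N(A)]$. This is a polynomial in $z$, with $F(1)=\mathrm{Tr}[Q\mathcal N(A)]$ and $F(0)=\mathrm{Tr}[Q\mathcal T(A)]$.

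*The outer circle.* The map $\mathcal T_j$ is an orthogonal projection, and $\mathcal N_j\mathcal T_j=\mathcal T_j\mathcal N_j=\mathcal T_j$. So $\mathcal T_j+z(\mathcal N_j-\mathcal T_j)$ is a contraction for $|z|\le e^\gamma$. Hence $|F(z)|\le1$ there.

*The inner circle.* The linear functions of $R_g$ form a translation-invariant subspace of $L^2(\mu_j)$ of dimension $q_j$. For an orthonormal basis $\{f_a\}$ of this subspace, $\sum_a|f_a(g)|^2$ is constant by invariance, and so equals $q_j$. By Cauchy–Schwarz, every $f$ in the subspace satisfies $|f(g)|^2\le q_j\int|f|^2d\mu_j$.

The integrand of $F$ is $\varphi=\|Q^{1/2}R_UA^{1/2}\|_2^2$. In each variable $g_j$ it is a sum of such squares $|f|^2$. Thus $\int\varphi\,d\nu_j\le q_j\int\varphi\,d\mu_j$ for all values of the other gates. Applying this one gate at a time gives, for $|z|\le1/M$,

$$
|F(z)|\le\int\varphi\prod_j\big((1+|z|)\,d\mu_j+|z|\,d\nu_j\big)\le\prod_j\big(1+|z|(1+q_j)\big)F(0)\le eF(0).
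$$

The three-circle theorem with radii $1/M$, $1$ and $e^\gamma$ now gives $F(1)\le(eF(0))^{\gamma/(\gamma+\log M)}$. Since also $F(1)\le1$, we may lower the exponent:

$$
F(1)\le(eF(0))^{\kappa},\qquad\kappa=\gamma/\log(eM). \tag{6}
$$

*Passage to general $p$.* By homogeneity, now take $\mathrm{Tr}A^p=\mathrm{Tr}Q^{p'}=1$. Let $a_k$ and $b_i$ be the nonzero eigenvalues of $A^p$ and $Q^{p'}$, with unit eigenvectors $x_k$ and $y_i$. For $\mathcal E\in\{\mathcal N,\mathcal T\}$ define

$$
h_{\mathcal E}(s)=\sum_{i,k}b_i^{1-s}a_k^{s}\,\mathcal E_{ik},\qquad\mathcal E_{ik}=\big(y_i,\ \mathcal E\big(|x_k)(x_k|\big)\,y_i\big).
$$

Because $\mathcal E$ is an average of unitary conjugations, the $\mathcal E_{ik}$ are nonnegative, with row and column sums at most one. So $h_{\mathcal E}$ is log-convex and at most one on $[0,1]$. Also $h_{\mathcal E}(1/p)=\mathrm{Tr}[Q\mathcal E(A)]$.

Log-convexity on $[0,1/2]$ and on $[1/p,1]$ gives

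$$
h_{\mathcal N}(1/p)\le h_{\mathcal N}(1/2)^{2/p},\qquad h_{\mathcal T}(1/2)\le h_{\mathcal T}(1/p)^{p'/2}\le h_{\mathcal T}(1/p)^{1/2}.
$$

Equation (6), applied to $A^{p/2}$ and $Q^{p'/2}$, reads $h_{\mathcal N}(1/2)\le(e\,h_{\mathcal T}(1/2))^\kappa$. Combining these yields $h_{\mathcal N}(1/p)\le(e^2h_{\mathcal T}(1/p))^{\kappa/p}$, which is (5). ∎

Taking the supremum over $Q$ in (5) gives

$$
\|\mathcal N(A)\|_p\le\|A\|_p^{1-\delta}\big(e^2\|\mathcal T(A)\|_p\big)^\delta .
$$

We will iterate this inequality. Suppose that $\|A_0\|_p\le N$, that $B$ successive circuits produce $A_1,\dots,A_B$, and that $e^2\|\mathcal T(A_{b-1})\|_p\le y$ at each step. Then $\max\{0,\log(\|A_b\|_p/y)\}$ shrinks by a factor $1-\delta$ per step, so

$$
\|A_B\|_p\le y\,\max\{1,N/y\}^{\exp(-\delta B)}. \tag{7}
$$

Further independent unitaries between or after the steps do not affect this bound.

**Lemma 6.** *Consider an initialization of spread $\gamma$.*

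*(i) A rotation $e^{-i\theta V}$, with its circle group, has $\|\mathcal N_j-\mathcal T_j\|\le e^{-\gamma}$ and $q_j\le4\|V\|+1$.*

*(ii) A gate of a layer, with the group $SU(2)$, has $\|\mathcal N_j-\mathcal T_j\|\le e^{-\gamma/14}$ and $q_j=10$.*

*(iii) After a layer of Haar-random gates, any moment matrix $A$ is diagonal in the Pauli basis. Its entry at a Pauli string $P$ of weight $\mathrm{wt}(P)$ is at most $(2/3)^{\mathrm{wt}(P)}$. Hence $\mathrm{Tr}A^p\le\exp(3n(2/3)^p)$.*

Part (iii) is known [15], and we include the short proof.

*Proof.* (i) The frequencies of $R_g$ are integers of absolute value at most $2\|V\|$. The map $\mathcal N_j-\mathcal T_j$ is normal, and its nonzero eigenvalues have the form $\langle e^{ik\theta}\rangle$ with $k\ne0$.

(ii) The space $\mathcal O$ contains only spins 0 and 1, so $q_j=1+9$. Operators on $\mathcal O$ contain spins 0, 1 and 2. Let $\mathcal N_P$ and $\mathcal T_P$ be the maps of part (i) for the axis $P$.

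In spin 1 and spin 2, the maps $\mathcal T_X$ and $\mathcal T_Y$ project onto single vectors, whose overlaps have modulus $0$ and $1/2$ respectively. Therefore, off the spin-0 subspace,

$$
(1-\mathcal T_X)+(1-\mathcal T_Y)\ge\tfrac12 .
$$

Put $g=1-e^{-2\gamma}$. By (i), every $x$ satisfies $\|x\|_2^2-\|\mathcal N_Px\|_2^2\ge g\|(1-\mathcal T_P)x\|_2^2$.

Let $x$ be a unit vector orthogonal to spin 0. For a random-axis gate, convexity gives $\|\mathcal N_jx\|_2^2\le1-g/6$. For a two-axis gate put $x'=\mathcal N_Yx$. Since $\|(1-\mathcal T_Y)x'\|_2\le\|(1-\mathcal T_Y)x\|_2$,

$$
1-\|\mathcal N_Xx'\|_2^2\ge g\|(1-\mathcal T_Y)x'\|_2^2+g\|(1-\mathcal T_X)x'\|_2^2\ge\tfrac g2\|\mathcal N_Xx'\|_2^2 .
$$

In both cases the squared norm is at most $1-g/6\le e^{-\gamma/7}$, where we used $g\ge(1-e^{-2})\gamma$.

(iii) The spans of the Pauli strings with a given support $S$ are inequivalent irreducible representations of $SU(2)^n$. By Schur's lemma, $A$ is block diagonal and scalar on each. The scalar is $3^{-|S|}\sum_{\mathrm{supp}P=S}\langle(\mathrm{Tr}P\rho)^2\rangle$, and the sum is at most $2^{|S|}\langle\mathrm{Tr}\rho_S^2\rangle\le2^{|S|}$. Finally, $\sum_P(2/3)^{p\,\mathrm{wt}(P)}=(1+3(2/3)^p)^n$. ∎

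### Appendix II

*Proof of Theorem 1.* Let $A_b$ be the moment matrix after $b$ blocks, compressed to $\mathfrak m$. Compression commutes with the maps $\mathcal N$ and $\mathcal T$, because $\mathfrak m$ is invariant.

By (3), $\mathcal T(A_{b-1})$ has operator norm at most $N^{-\beta}$. Its trace is at most $N$. With $p=4/\epsilon$, it follows that

$$
\|\mathcal T(A_{b-1})\|_p\le N^{1/p}N^{-\beta(1-1/p)}\le N^{-\beta+\epsilon/2}.
$$

Apply (7) with $y=e^2N^{-\beta+\epsilon/2}$. We have $N/y\le N^2$, and the assumption on $B$ gives $e^{-\delta B}\le\epsilon/4$. Hence $\langle E^2\rangle=(H,A_BH)\le\|A_B\|_p\le e^2N^{-\beta+\epsilon}$. ∎

*Proof of Theorem 2.* Let $p_0=\log_{3/2}(3n)$ and $2\le p\le p_0$. Apply (7) to the first $\tau$ layers, one layer per step. By Lemma 6 we may take

$$
y=\exp\!\big(2+3n(2/3)^p/p\big),\qquad\delta=\frac{\gamma}{14\,p\log(11en)} .
$$

The assumption on $\tau$ ensures $\delta\tau\ge\log n$. So the moment matrix $A$ that enters $U_+$ satisfies

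$$
\log\|A\|_p\le3+3n(2/3)^p/p .
$$

Now apply (5) to $U_+$ with $Q=|H)(H|$. Here $\|Q\|_{p'}\le1$, and $\mathrm{Tr}[Q\mathcal T(A)]\le v$ by (4). Writing $\Lambda=\gamma\log(1/v)/\log(eM)$, we obtain

$$
\log\langle E^2\rangle\le3+\frac{3n(2/3)^p-\Lambda}{p}. \tag{8}
$$

The choice $p=p_0$ gives the first bound. Under the further assumptions, $\Lambda=\Omega(n/\log n)$. We then take $p=\max\{2,\log_{3/2}(6n/\Lambda)\}=O(\log\log n)$. The right side of (8) is at most $3-\Lambda/(2p)$, which is the second bound.

For the last statement, write $U_+=U'u$, where $u$ is the initial two-axis layer, and expand $U'^\dagger HU'=\sum_Po_PP$. At uniform angles, a two-axis gate sends $|0\rangle$ to a state whose Bloch components have mean zero, are uncorrelated, and have variances $\frac12,\frac14,\frac14$. The hypothesis for the all-zero input therefore implies

$$
\Big\langle\sum_Po_P^2\,4^{-\mathrm{wt}(P)}\Big\rangle_{\rm u}\le v .
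$$

When applying (5), regard the gates of $u$ as elements of $SU(2)$. This replaces $\gamma$ by $\gamma/14$ and does not increase $M$. We have $2/3\le4^{-1/4}$ and $\sum_Po_P^2\le1$. So Lemma 6(iii) and Hölder's inequality give

$$
\mathrm{Tr}[Q\mathcal T(A)]\le\Big\langle\sum_Po_P^2\,(2/3)^{\mathrm{wt}(P)}\Big\rangle_{\rm u}\le v^{1/4}.
$$

Thus (8) holds with $\Lambda/56$ in place of $\Lambda$, and both bounds follow as before. ∎

### Appendix III

*Proof of Theorem 4.* We first study a block of $D+1$ Haar-random layers with controlled-$Z$ gates between them, where $40\le D\le\Delta$. For second moments, the Haar gates can be replaced by uniformly random single-qubit Clifford gates.

Propagate a Pauli string $P\ne I$ backwards through the block. Each of the first $D$ steps resamples the nonidentity factors uniformly from $\{X,Y,Z\}$ and then applies the controlled-$Z$ gates. Call a site *active* if it receives $X$ or $Y$, which has probability $2/3$. Active sites stay in the support, and every site is multiplied by $Z$ once for each active neighbor. Let $P_t$ be the string after $t$ steps, and set

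$$
v_D=\max_{P\ne I}\big\langle(2/3)^{\mathrm{wt}(P_D)}\big\rangle .
$$

*The support spreads.* Fix a vertex $j$, and let $r_t$ be its distance from the support of $P_t$. Let $i$ be a nearest site of the support. This site can leave the support only if it is inactive and has an active neighbor. So $r_t$ increases by at most one, and does so with probability at most $1/3$.

If $r_t\ge1$, then $i$ has a neighbor at distance $r_t-1$ from $j$, which lies outside the support. That neighbor enters the support if an odd number of its $k\ge1$ neighbors in the support are active. So $r_t$ decreases with probability at least $(1-(-1/3)^k)/2\ge4/9$.

Take $\lambda=8/7$. Then $1+\frac13(\lambda-1)-\frac49(1-\lambda^{-1})=\frac{125}{126}$. Allowing for the case $r_t=0$, we get

$$
\langle\lambda^{r_{t+1}}\rangle\le\tfrac{125}{126}\langle\lambda^{r_t}\rangle+1 .
$$

Therefore $\langle\lambda^{r_D}\rangle\le127$ whenever $r_0\le D/20$.

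Every vertex is the start of a shortest path of length at least $\Delta/2$. Take such a path from a site in the support of $P$. Along it mark $w=\lfloor\sqrt{D/40}\rfloor$ vertices, at distances $0,2w,\dots,2w(w-1)$ from the start. Each has $r_0\le D/20$.

Except with probability $127w\lambda^{-w}$, every marked vertex has a site of the support of $P_D$ at distance less than $w$. These sites are distinct, so

$$
v_D\le(2/3)^w+127w\lambda^{-w}\le Ce^{-c\sqrt D}. \tag{9}
$$

*Transfer to an arbitrary guess.* Let $A$ be a moment matrix compressed to the traceless operators. We apply Lemma 6(iii) to both the last and the first layer of the block. It shows that $\mathcal T(A)$ is diagonal, with entry at $P$ at most $\min\{(2/3)^{\mathrm{wt}(P)},v_D\}$. For $p=2p_0$ this gives

$$
\mathrm{Tr}\big[\mathcal T(A)^p\big]\le v_D^{p/2}\sum_P(2/3)^{p_0\mathrm{wt}(P)}\le e\,v_D^{p/2}.
$$

Use (7) with $y=e^3\sqrt{v_D}$. Since $v_D\ge(2/3)^n$, we have $N/y\le e^n$. The block has at most $n(n+1)$ single-qubit gates, so $\delta\ge c\gamma/\log^2n$. After $B=\lceil C\gamma^{-1}\log^3n\rceil$ blocks, we conclude that $\langle E^2\rangle\le e^4\sqrt{v_D}$.

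Choose $D=\min\{\lfloor L/B\rfloor-1,\Delta\}$ and insert (9). If this $D$ is below 40, the claim already follows from $|E|\le1$.

*The converse.* Center all angles at zero. The controlled-$Z$ gates fix $Z_1$. On average, each layer multiplies $Z_1$ by $e^{-4\sigma^2}$ for two-axis gates, or by the larger factor $(1+2e^{-2\sigma^2})/3$ for random-axis gates.

Now move the center of the first rotation on qubit 1 to $\pi/4$, and differentiate with respect to its angle. That rotation contributes a factor of modulus $2e^{-2\sigma^2}$ or $\frac43e^{-2\sigma^2}$, respectively. In both cases $|\langle\partial_kE\rangle|\ge e^{-4\sigma^2L}$. ∎

### Appendix IV

We prove Proposition 3. The idea is to couple a subspace to its complement through $m$ independent phases. Uniform phases leave it a survival probability of $1/m$, while phases of width $\sigma$ leave at least $e^{-\sigma^2}$.

*Construction.* Choose $m=2^k\in[n,2n)$. Call the first qubit the flag and the next $k$ qubits the address. Let $\mathcal D$ be the subspace with flag 1, and $\mathcal S$ the subspace with flag 0 and address 0. Put $\mathcal K=\mathcal S\oplus\mathcal D$. Let $\mathfrak m$ be the traceless operators supported on $\mathcal K$, and let $H=\Pi Z_n$, where $\Pi$ projects onto $\mathcal S$.

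Let $f_1,\dots,f_m$ be the Fourier basis of the span of the flag–address vectors $|0,0\rangle$ and $|1,x\rangle$, $x\ne0$. Put $\Phi=\prod_je^{-i\theta_j|f_j\rangle\langle f_j|}$. Then

$$
\Pi\Phi\Pi=a\,\Pi,\qquad a=\frac1m\sum_je^{-i\theta_j}.
$$

Let $G$ be a product of $\mathrm{poly}(n)$ Pauli rotations controlled on the flag, including a controlled phase. We choose it so that its uniform-angle second-moment map on $\mathcal K$ is within $m^{-1/2}$ of that of a Haar-random unitary on $\mathcal D$.

Such a $G$ exists for the following reasons. A brickwork circuit of $\mathrm{poly}(n)$ Haar-random two-qubit gates has a second-moment operator within $n^{-2}$ of the Haar one [16]. For each two-qubit gate, cycling through the 15 uniform Pauli rotations converges exponentially to the Haar second moment, being an iterated product of orthogonal projections in fixed dimension. The controlled phase removes all terms with unequal numbers of factors $U$ and $\bar U$.

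One *step* is $G^{\rm rev}\Phi G$, where $G^{\rm rev}$ has the generators of $G$ in reverse order. All angles are independent. The block consists of $D$ steps, with $D$ chosen below.

*Uniform angles.* Second-moment maps act on $\mathcal K^{\otimes2}\otimes\bar{\mathcal K}^{\otimes2}$. The vectors fixed by the unitary group of $\mathcal D$ form the sum of seven subspaces, one for each partial matching between the $\mathcal K$ factors and the $\bar{\mathcal K}$ factors. Matched factors carry the maximally entangled vector of $\mathcal K$, and unmatched factors lie in $\mathcal S$ or $\bar{\mathcal S}$. This follows from Schur–Weyl duality on $\mathcal D$, after writing the identity on $\mathcal D$ as the identity on $\mathcal K$ minus $\Pi$.

Unit vectors from two different subspaces have overlap at most $m^{-1/2}$. Indeed, some pair of factors is matched in one subspace and not in the other. If one of these two factors is unmatched in the other subspace, the overlap is at most $(\dim\mathcal S/\dim\mathcal K)^{1/2}\le m^{-1/2}$. Otherwise the other matching is complete, and the overlap is at most $1/\dim\mathcal K$. So a unit vector in the sum has seven components of bounded norm.

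The two complete matchings are fixed by every unitary on $\mathcal K$. A unit vector $x$ in any of the other five subspaces satisfies

$$
\|\mathcal T_\Phi x\|^2=(x,\mathcal T_\Phi x)\le\langle|a|^2\rangle_{\rm u}=1/m ,
$$

where $\mathcal T_\Phi$ is the projection obtained by averaging over $\Phi$. Hence one step is within $Cm^{-1/2}$ of the Haar average over unitaries on $\mathcal K$. For some $D=O(n/\log n)$, the block is within $(Cm^{-1/2})^D\le N^{-2}$ of that average.

A moment matrix compressed to $\mathfrak m$ has trace at most $N$. After the block, its operator norm is therefore at most

$$
\frac{N}{(\dim\mathcal K)^2-1}+\frac1N\le\frac5N .
$$

This is the stated form of (3).

*Angles of width $\sigma$.* Center all angles at zero. The averaged conjugation by each gate is self-adjoint on $\mathcal O$. For the gates of $G$ it fixes $H$. For $\Phi$ it is a product of commuting maps with eigenvalues $1$ and $\langle\cos\theta\rangle>0$, so it is positive semidefinite.

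Because a step is a palindrome, its averaged conjugation $\mathcal M$ is positive semidefinite too. Moreover,

$$
(H,\mathcal MH)=\langle|a|^2\rangle|H|^2\ge\langle\cos\theta\rangle^2|H|^2=e^{-\sigma^2}|H|^2 .
$$

By Jensen's inequality, $B$ blocks satisfy

$$
\big\langle(H,U^\dagger HU)\big\rangle=(H,\mathcal M^{DB}H)\ge e^{-\sigma^2DB}|H|^2. \tag{10}
$$

*Part (a).* For the inputs $\rho_\pm=(\Pi\pm H)/\dim\mathcal S$, the two objectives differ by $2(H,U^\dagger HU)/|H|^2$. By (10), one of them has $|\langle E\rangle|\ge e^{-\sigma^2DB}$.

The argument used only that the angles are symmetric with $\langle\cos\theta\rangle>0$. It therefore applies to boxes of half-width $r\le1$, with $(\sin r/r)^2$ in place of $e^{-\sigma^2}$.

To obtain a gradient, take $B=1$ and append $e^{-i\theta\Pi X_n}$, with $\theta$ centered at $\pi/4$. This preserves (3). The objective becomes $E\cos2\theta+E'\sin2\theta$, where $E$ and $E'$ are independent of $\theta$. About $\pi/4$, the function $\cos2\theta$ is odd and $\sin2\theta$ is even. So the mean derivative has modulus $2\langle\sin2\theta\rangle|\langle E\rangle|$, and the variance of the objective is at least $\langle\cos^22\theta\rangle\langle E\rangle^2$. At constant width both are at least $\exp[-O(n/\log n)]$, although the mean squares of the objective and its gradients are $O(2^{-n})$ at uniform angles.

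*Part (b).* Use the all-zero input, followed by $\tau$ two-axis layers with uniform angles and no entangling gates. After the first layer, the moment matrix is diagonal with entries at least $4^{-\mathrm{wt}(P)}$, as computed in Appendix II. Later layers only average entries with the same support. Since $H$ acts on $k+2$ qubits and $|H|^2=1/(2m)$, Eq. (10) gives

$$
\langle E^2\rangle\ge4^{-k-2}\,\frac{\langle|(H,U_+^\dagger HU_+)|^2\rangle}{|H|^2}\ge\frac{e^{-2\sigma^2D}}{32m^3}.
$$

*Part (c).* Take $\tau+1$ two-axis layers with no entangling gates, and let $U_+$ be the last layer. Let $H$ be the projector onto $\sum_iZ_i\ge n^{3/4}$. At uniform angles, the average output of $U_+$ is maximally mixed for every input. Since $0\le E\le1$, Hoeffding's inequality shows that (4) holds with $v=\mathrm{Tr}H/N\le e^{-\sqrt n/2}$.

Now use the all-zero input and Gaussian angles of width $\sigma$ around zero. The average output is a product state in which each $Z_i$ has mean $e^{-4\sigma^2(\tau+1)}\ge n^{-1/5}$. Hoeffding's inequality then gives $\langle E\rangle\ge1/2$ for large $n$. ∎
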